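# Minimax Regret of Pseudo-Labelling by Hypothesized Class Probabilities in Smooth Two-Class Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Soleymani (2025) combine $n$ labelled points with $m$ points pseudo-labelled by a hypothesized class probability function. They state regret bounds in which the $L^1$ error $\Delta$ of the hypothesis enters as $\Delta^2$. We determine the best that any classifier can do with such data. We assume that the feature density is bounded above and below on a cube, and that the true class probability is Hölder smooth of known order $\beta>1$ and crosses $1/2$ with a gradient bounded away from zero. The hypothesis need only be measurable.

We find the order of the minimax regret, logarithms included, jointly in $n$, $m$ and the $L^p$ error of the hypothesis, for every $1\le p\le\infty$. For $\beta=4$ and $p=1$ it is
$$
\min\Big[n^{-8/(d+8)},\ m^{-8/d}+\min\big\{\Delta(\Lambda/n)^{3/(d+8)},\ \Delta^{(d+7)/(d+4)}\big\}\Big],\qquad \Lambda=\log\big(e+n^{-5/(d+8)}/\Delta\big).
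$$
Thus no classifier attains the order $\Delta^2$ uniformly, and we give a fixed population for which the stated bound fails. For $d\ge2$, a hybrid classifier with hardened pseudo-labels attains the minimax order without knowing $p$ or $\Delta$, up to an additive term $n^{-A}$ for any prescribed $A$. For $d=1$ this is impossible. For $d\ge2$, $p<2-1/\beta$, large $m$ and intermediate $\Delta$, every linear combination of labels and pseudo-labels is suboptimal by a power of $n$.

**Keywords:** classification, pseudo-labelling, semi-supervised learning, mis-specification, minimax lower bound, adaptation.

## 1. Introduction

A nonparametric classifier trained on $n$ labelled points in $\mathbb R^d$ approaches the Bayes rule slowly. Nearest neighbour classifiers with non-negative weights typically have a regret of order $n^{-4/(d+4)}$ at best. If the populations have four derivatives, signed weights (Samworth, 2012) or local polynomials (Audibert and Tsybakov, 2007) improve this to $n^{-8/(d+8)}$. Further progress requires information from outside the labelled set.

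Lee and Soleymani (2025) introduce a hybrid classifier which adds a vote among pseudo-labelled points to a vote among labelled points. In their Section 4.4, the $m$ pseudo-labels are the values of a hypothesized class probability function $q^\dagger$, at $L^1$ distance $\Delta$ from the true function $q$. For large $m$, their Corollaries 5 and 6 give a regret of order $\Delta^2$ plus a term that vanishes as $m$ grows. They give no lower bound. This leaves open how accurate a hypothesis must be in order to help, how many pseudo-labels are needed, and whether a linear combination makes the best use of them.

The closest other work concerns transfer learning. Cai and Wei (2021) and Reeve et al. (2021) derive minimax classification rates under pointwise relations between a source and a target class probability. Fan et al. (2023) show that a uniform error $\Delta$ costs $\Delta^2$ under a margin condition with exponent one. They also propose following a source classifier wherever the supervised estimate is near $1/2$, and prove optimality up to logarithms in terms of an ambiguity level. An $L^1$ error $\Delta$ bounds that level only by a multiple of $\Delta$, which is far from the rate found here. For regression with squared error, Cai and Pu (2024) treat an $L^1$ discrepancy up to logarithms, and Zhou (2026) treats an $L^2$ discrepancy. Regret differs from squared error in being decided near a hypersurface, on which the error of a hypothesis can concentrate.

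We determine the order of the minimax regret for pseudo-labelling by a hypothesis with $L^p$ error $\Delta$, under the conditions of Section 4.1. In the case $\beta=4$, $p=1$ of Lee and Soleymani, the pseudo-labels improve on the supervised rate if and only if
$$
m/n^{d/(d+8)}\to\infty\qquad\text{and}\qquad \Delta\,n^{5/(d+8)}\to0 .
$$
To attain the rate we smooth the pseudo-labels robustly, round them to $0$ or $1$, and mix the result with a supervised estimate. We also determine the cost of not knowing $\Delta$, and prove a separate lower bound for linear hybrids.

Section 2 constructs the classifier. Section 3 shows by example why the order $\Delta^2$ fails. Section 4 states the results and Section 5 discusses their scope. Proofs of the results in Section 4 are in the Appendix.

## 2. Hybrid classifier with hardened pseudo-labels

Let $(\boldsymbol X,Y)$ take values in $\mathbb R^d\times\{1,2\}$. Let $\boldsymbol X$ have density $f_\pi$, and put $q(x)=\mathbb P(Y=1\mid\boldsymbol X=x)$. The labelled set $\mathcal L_S$ consists of $n$ independent copies $(\boldsymbol X_i,Y_i)$ of $(\boldsymbol X,Y)$. The pseudo-labelled set is
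$$
\mathcal L_U=\{(\boldsymbol Z_j,q^\dagger(\boldsymbol Z_j)):j=1,\dots,m\},
$$
where the $\boldsymbol Z_j$ form an independent sample from $f_\pi$ and $q^\dagger:\mathbb R^d\to[0,1]$ is a fixed measurable function. A classifier may use both sets.

Write $I=[0,1]^d$, $\eta=q-1/2$, and $T^*=1+\mathbf 1\{\eta\le0\}$ for the Bayes rule. The misclassification rate of $T$ over $\mathcal R\subset I$ exceeds that of $T^*$ by
$$
REGRET_{\mathcal R}(T)=2\,\mathbb E\int_{\mathcal R}|\eta(x)|\,\mathbf 1\{T(x)\ne T^*(x)\}f_\pi(x)\,dx .
$$

Fix $\beta>1$. All polynomials below have degree at most $\beta_0=\lceil\beta\rceil-1$, and all cubes are parallel to the axes. We cut each cube $Q$ into $M^d$ congruent subcubes, called its *tiles*. The integer $M=M(d,\beta)\ge2$ is chosen so that, for every polynomial $P$,
$$
|P|\ge\tfrac12\sup_Q|P|\quad\text{throughout at least one tile of }Q. \tag{1}
$$
Such an $M$ exists because $\sup_I\|\nabla P\|\le C\sup_I|P|$ on a finite-dimensional space. The construction also uses constants $L_1,K,A\ge1$, specified in Section 4.

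*Step 1 (smoothing and hardening).* Let $Q\subset I$ be a dyadic cube of side $h$. Call a polynomial $P$ *admissible* for $Q$ if, in every tile of $Q$, strictly more than half of the points $\boldsymbol Z_j$ satisfy
$$
|q^\dagger(\boldsymbol Z_j)-P(\boldsymbol Z_j)|\le2L_1h^\beta .
$$
If some tile is empty, no polynomial is admissible. Let $P_Q$ be the first admissible member, if any, of a fixed enumeration of the polynomials with rational coefficients.

Let $Q_i(x)$ be the dyadic cube of side $2^{-i}$ containing $x$. Put $L_2=9L_1(1+2^\beta)$ and $\hat s_0=1/2$. For $i\ge1$, let $\hat s_i(x)$ be the point nearest to $P_{Q_i(x)}(x)$ in the interval
$$
[\hat s_{i-1}(x)-L_22^{-i\beta},\ \hat s_{i-1}(x)+L_22^{-i\beta}].
$$
If $P_{Q_i(x)}$ does not exist, put $\hat s_i(x)=\hat s_{i-1}(x)$. Almost surely all sufficiently small cubes have an empty tile, so the recursion stops at a function $\hat s$. Define $T^\dagger=1+\mathbf 1\{\hat s\le1/2\}$.

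*Step 2 (mixing).* For $k=1,\dots,k_n=\lceil A\log n\rceil$, put
$$
h_k=\lceil(n/k)^{1/(2\beta+d)}\rceil^{-1},\qquad \lambda_k=K(k/n)^{\beta/(2\beta+d)} .
$$
Partition $I$ into cubes of side $h_k$, called *cells*. On each cell let $\hat p_k$ be the least squares polynomial fit to the responses $\mathbf 1\{Y_i=1\}$, or $1/2$ if the fit is not unique. Define
$$
O_k=\big\{x\in I:\ |\hat p_k(x)-1/2|>\lambda_k,\ \ 1+\mathbf 1\{\hat p_k(x)\le1/2\}\ne T^\dagger(x)\big\}.
$$
Let $T_k$ overrule $T^\dagger$ on $O_k$ and agree with it elsewhere. Apart from ties, $T_k$ assigns $x$ to class 1 exactly when
$$
\varsigma_k\,\hat p_k(x)+(1-\varsigma_k)\,\mathbf 1\{\hat s(x)>1/2\}>1/2,\qquad \varsigma_k=(1+2\lambda_k)^{-1}. \tag{2}
$$

*Step 3 (choosing the mixing coefficient).* Write $\mathrm{vol}$ for Lebesgue measure. Let $\hat k$ be the smallest $k\le k_n$ with
$$
\mathrm{vol}(O_k)\ge\lambda_ke^{-k}, \tag{3}
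$$
or $k_n$ if there is none. Our classifier is $\mathscr T=T_{\hat k}$.

The rule (2) is a hybrid in the sense of Lee and Soleymani (2025), with the second vote rounded. For a fixed threshold it has the form of the transfer-around-boundary rule of Fan et al. (2023). The comparison of successive scales in Step 1 is in the spirit of Lepski (1990), and the clipping resembles the confidence thresholding of Cai and Pu (2024). Criterion (3) is modelled on false discovery rate thresholding (Abramovich et al., 2006): it accepts a low threshold when the hypothesis is overruled more often than noise can explain.

## 3. A toy example

The following perturbations underlie all our lower bounds. Fix an infinitely differentiable $\psi:\mathbb R^d\to[0,1]$, supported in $(-1/2,1/2)^d$ and equal to 1 on $[-1/4,1/4]^d$. For $\theta\in[1/4,3/4]$ and a cube $Q$ with centre $x_Q$ and side $h\le1/2$, put
$$
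q_\theta(x)=\tfrac12+\tfrac14(x_1-\theta),\qquad \psi_Q(x)=a\,\psi\{(x-x_Q)/h\},\qquad a=c_1h^\beta. \tag{4}
$$
A signed sum of the $\psi_Q$ over disjoint cubes of side $h$ has $j$th derivatives bounded by $Cc_1h^{\beta-j}$, for $j\le\beta_0+1$. We can therefore fix $c_1=c_1(d,\beta)\le1/32$ so that every such sum has gradient of norm at most $1/8$, derivatives up to order $\beta_0$ bounded by 1, and derivatives of order $\beta_0$ that are $(\beta-\beta_0)$-Hölder with constant 1.

If $x_Q$ lies on the hyperplane $x_1=1/2$, let
$$
F_Q=\{x:\|x-x_Q\|_\infty\le h/4,\ -3a\le x_1-1/2\le-a\}.
$$
Then
$$
\mathrm{vol}(F_Q)=2a(h/2)^{d-1},\qquad q_{1/2}\le\tfrac12-\tfrac a4\ \text{ and }\ q_{1/2}+\psi_Q\ge\tfrac12+\tfrac a4\ \text{ on }F_Q. \tag{5}
$$

Now take $d\ge2$ and $\beta=4$. Fix the population by letting $f_\pi$ be uniform on $I$ and $q=q_{1/2}$. Let $\mathcal R$ be the closed ball of radius $1/3$, and $Q$ the cube of side $h=1/n$, both centred at the centre of $I$. Hypothesize $q^\dagger=q+\psi_Q$. The regularity conditions of Lee and Soleymani (2025, Corollary 5) hold, and the $L^1$ error $\Delta$ is of order $h^{d+4}$.

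Their classifier compares with $1/2$ the vote
$$
\hat\Pi(x)=\varsigma\hat p(x)+(1-\varsigma)\sum_{j=1}^mV_j\,q^\dagger(\boldsymbol Z_{(j)}(x)).
$$
Here $\hat p(x)\in[0,1]$, the weights $V_j\propto e^{-\ell_2j}$ sum to one, and $\boldsymbol Z_{(j)}(x)$ is the $j$th nearest pseudo-labelled point. For large $m$ their tuning is
$$
\ell_1\asymp n^{-6/(d+6)},\qquad \ell_2\asymp n^{-2d/\{(d+2)(d+6)\}}m^{-2/(d+2)},\qquad \varsigma=\big[1-\{m\ell_2/(n\ell_1)\}^{2/d}\big]^{-1}.
$$
The ball centred at $x$ that reaches $\boldsymbol Z_{(j)}(x)$ has expected mass $j/(m+1)$, so $\mathbb E\|\boldsymbol Z_{(j)}(x)-x\|\le C(j/m)^{1/d}$. Also $\sum_jjV_j\le2/\ell_2$, and $q^\dagger$ is 1-Lipschitz on $I$. Jensen's inequality gives
$$
\mathbb E|\hat\Pi(x)-q^\dagger(x)|\le|\varsigma|+C(m\ell_2)^{-1/d}.
$$

Let $m$ be a sufficiently large fixed power of $n$. The right side is then $o(a)$. By (5) and Markov's inequality, the classifier errs with probability tending to one, uniformly over $x\in F_Q$. Its regret is thus at least of order
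$$
a^2h^{d-1}\asymp\Delta^{(d+7)/(d+4)},
$$
whereas the bound stated for this case has the smaller order $\Delta^2$.

The discrepancy arises because the bias expansion in their Section 4.4 bounds a pointwise error of $q^\dagger$ by its integrated error. Their Theorems 1 and 3 do not involve $q^\dagger$ and are unaffected by this example.

## 4. Theory

### 4.1 Assumptions

Fix $d\ge1$, $\beta>1$, $L\ge2$, $b\ge1$ and $\kappa\in(0,1/8]$. From now on $\mathcal R$ is a Borel set with $[1/4,3/4]^d\subset\mathcal R\subset I$. For $p\in[1,\infty]$ and $\Delta\in[0,1]$, let $\mathcal P(p,\Delta)$ consist of the triples $(f_\pi,q,q^\dagger)$ satisfying the following conditions.

**(C1)** $b^{-1}\le f_\pi\le b$ on $I$.

**(C2)** On $I$, the partial derivatives of $q$ up to order $\beta_0$ are bounded by $L$, and those of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $L$.

**(C3)** $\|\nabla q(x)\|\ge\kappa$ whenever $x\in I$ and $|\eta(x)|\le\kappa$.

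**(C4)** $\|q^\dagger-q\|_{L^p(f_\pi)}\le\Delta$.

In Step 1 we take $L_1=L_1(d,\beta,L)$ so large that, on every cube $Q\subset I$ of side $h$, each $q$ satisfying (C2) is within $L_1h^\beta$ of a polynomial $P_Q^0$ with rational coefficients. This is possible by Taylor's theorem.

Write
$$
\mathscr R(T;p,\Delta)=\sup_{\mathcal P(p,\Delta)}REGRET_{\mathcal R}(T).
$$
Positive constants $c,C,n_0$ may depend on $(d,\beta,L,b,\kappa,p)$, and on $K,A$ where these occur. They never depend on $n$, $m$ or $\Delta$. We write $u\asymp v$ if $cv\le u\le Cv$.

**Remark 1** Consider a population satisfying the conditions of Lee and Soleymani (2025) on an open subset of $\mathbb R^d$ containing their compact region. That region is covered by finitely many cubes on each of which, after rescaling, (C1)–(C3) hold with $\beta=4$ and suitable constants. Their mis-specification error is at least ours with $p=1$, so our upper bounds apply cube by cube. Our lower bounds use only the uniform density and the infinitely differentiable functions built from (4). For these, the two measures of error differ by a factor of at most 4.

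### 4.2 Minimax regret

Put $r_n=n^{-1/(2\beta+d)}$ and $\nu=2\beta-1-\beta p$, so that $\nu>0$ exactly when $p<2-1/\beta$. Define $\phi_n(0)=0$ and, for $\Delta>0$,
$$
\phi_n(\Delta)=
\begin{cases}
\Delta^p\min\big\{(\Lambda/n)^{1/(2\beta+d)},\ \Delta^{p/(\beta p+d)}\big\}^{\nu}, & p<2-1/\beta,\\[3pt]
\Delta^{2\beta p/(\beta p+1)}, & 2-1/\beta\le p<\infty,\\[3pt]
\Delta^2, & p=\infty,
\end{cases} \tag{6}
$$
where $\Lambda=\log(e+r_n^{\beta p+1}\Delta^{-p})$. Finally, let
$$
\rho_{n,m}(p,\Delta)=\min\big\{r_n^{2\beta},\ m^{-2\beta/d}+\phi_n(\Delta)\big\}.
$$

**Theorem 1** *For the class defined by (C1)–(C4), and for all $n\ge n_0$, $m\ge1$ and $\Delta\in[0,1]$,*
$$
c\,\rho_{n,m}(p,\Delta)\le\inf_T\mathscr R(T;p,\Delta)\le C\,\rho_{n,m}(p,\Delta),
$$
*where the infimum is over all classifiers based on $\mathcal L_S$ and $\mathcal L_U$. The lower bound $c\min\{r_n^{2\beta},\phi_n(\Delta)\}$ holds even if it is known that $f_\pi$ is uniform on $I$ and that $q^\dagger=q_{1/2}$ there.*

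The exponent $\nu$ has a simple meaning. A perturbation $\psi_Q$ of width $h$ uses about $h^{\beta p+d}$ of the budget $\Delta^p$. If it lies on the boundary and goes unnoticed, it causes a regret of about $h^{2\beta+d-1}$. The ratio is $h^\nu$. When $\nu>0$, wide and sparse errors do the most harm, and the labelled set can find the widest of them. When $\nu\le0$, the worst errors are spread along the whole boundary.

The next corollary specialises to the setting of Lee and Soleymani.

**Corollary 2** *Assume the conditions of Theorem 1 with $\beta=4$ and $p=1$. The minimax regret has order $\min\{n^{-8/(d+8)},\,m^{-8/d}+\vartheta_n\}$, where $\vartheta_n$ is given as follows.*

*(i) If $\Delta\ge n^{-5/(d+8)}$, then $\vartheta_n=n^{-8/(d+8)}$.*

*(ii) If $d\ge2$ and $(\log n/n)^{(d+4)/(d+8)}\le\Delta<n^{-5/(d+8)}$, then*
$$
\vartheta_n=\Delta\big\{n^{-1}\log\big(e+n^{-5/(d+8)}/\Delta\big)\big\}^{3/(d+8)}.
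$$

*(iii) In all remaining cases, $\vartheta_n=\Delta^{(d+7)/(d+4)}$.*

**Remark 2** (The order $\Delta^2$) For every finite $p$, $\phi_n(\Delta)/\Delta^2\to\infty$ as $\Delta\to0$. Hence the only $L^p$ norm for which a uniform bound of order $\Delta^2$ is possible, even with unlimited pseudo-labels, is the supremum norm.

**Remark 3** (The need for smoothing) Let $q=q_{1/2}$, and let $q^\dagger$ equal $1-q$ where $|\eta|\le t$ and $q$ elsewhere. The $L^1$ error and the regret of the rule $1+\mathbf 1\{q^\dagger\le1/2\}$ both have order $t^2$. Rounding the raw hypothesis can therefore cost $\Delta$. For $\beta=4$, Step 1 guarantees the order $m^{-8/d}+\Delta^{(d+7)/(d+4)}$ without using any labels.

### 4.3 Unknown mis-specification error

The classifier $\mathscr T$ uses neither $p$ nor $\Delta$.

**Theorem 3** *Let $d\ge2$ and $A\ge1$, and fix $K\ge K_0(d,\beta,L,b,\kappa,A)$. For every $p\in[1,\infty]$, and for all $n\ge n_0$, $m\ge1$ and $\Delta\in[0,1]$,*
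$$
\mathscr R(\mathscr T;p,\Delta)\le C\{\rho_{n,m}(p,\Delta)+n^{-A}\}.
$$

In particular, $\mathscr T$ retains the supervised rate $r_n^{2\beta}$, with no logarithmic loss, however poor the hypothesis is. The next result shows that neither the restriction on $d$ nor the polynomial remainder can be removed.

**Theorem 4** *Fix $p$ and a sequence $\varepsilon_n\ge0$. Suppose that either*

*(i) $d=1$ and $\varepsilon_n=o(r_n^{2\beta})$; or*

*(ii) $d\ge2$, $p<2-1/\beta$ and $\varepsilon_n=O(n^{-A})$ for every $A$.*

*Then there is no family of classifiers $T_{n,m}$, not depending on $\Delta$, such that*
$$
\mathscr R(T_{n,m};p,\Delta)\le C\{\rho_{n,m}(p,\Delta)+\varepsilon_n\}
$$
*for some constant $C$, all large $n$, all $m$ and all $\Delta\in[0,1]$.*

### 4.4 Linear hybrid classifiers

Call $T$ a *linear hybrid* if it assigns $x$ to class 1 exactly when
$$
w_0(x)+\sum_{i=1}^nw_i(x)\mathbf 1\{Y_i=1\}+\sum_{j=1}^mv_j(x)\,q^\dagger(\boldsymbol Z_j)>0. \tag{7}
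$$
The coefficients may be any real measurable functions of $x$ and of all the locations $\boldsymbol X_i,\boldsymbol Z_j$. They may also depend on $n,m,p,\Delta$. This covers the classifiers in Section 4.4 of Lee and Soleymani (2025), with any deterministic mixing coefficient and any deterministic neighbour weights of either sign.

**Theorem 5** *Let $d\ge2$, $p<2-1/\beta$, $n\ge n_0$ and $r_n^{\beta p+d}\le\Delta^p\le r_n^{\beta p+1}$. For every $m$ and every linear hybrid $T$,*
$$
\mathscr R(T;p,\Delta)\ge c\,\Delta^p\min\big\{(n\Delta^p)^{-1/(\nu+d)},\ \Delta^{p/(\beta p+d)}\big\}^\nu .
$$
*This remains true if $q^\dagger$ is required to be affine on $I$.*

Suppose that $\Delta^p=r_n^\gamma$ with $\beta p+1<\gamma<\beta p+d$, and that $m^{-2\beta/d}\le\phi_n(\Delta)$. Both entries of the minimum then exceed $r_n$ by a power of $n$, while $\rho_{n,m}\asymp\Delta^pr_n^\nu(\log n)^{\nu/(2\beta+d)}$. Every linear hybrid therefore loses a power of $n$.

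Table 1 gives an instance. Its first row follows from Theorem 1 with $\Delta=1$ and the bound for $T_1$ in Appendix A.2, which holds for any $T^\dagger$. Its second row follows from Lemma 7 and from (A11) with $n=0$.

**Table 1:** Orders of worst-case regret for $\beta=4$, $p=1$, $d=8$, $\Delta=n^{-1/2}$ and $m\ge n$.

| Classifier | Regret |
|---|---|
| Best rule using $\mathcal L_S$ alone | $n^{-1/2}$ |
| Best rule using $\mathcal L_U$ alone | $n^{-5/8}$ |
| Any linear hybrid | at least $n^{-7/11}$ |
| $\mathscr T$, and the minimax regret | $n^{-11/16}(\log n)^{3/16}$ |

## 5. Concluding remarks

Under (C1)–(C4), we have found the order of the smallest worst-case regret obtainable from hypothesized class probabilities. An $L^1$ error is more costly than its square, because it can concentrate on small parts of the classification boundary. For $d\ge2$ the same concentration lets the labelled set find and repair the worst errors. Over an intermediate range of $\Delta$, the two sets together then give a faster rate than either alone.

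Our classifier needs $\beta$ and bounds on the constants in (C1)–(C3), and we have not studied adaptation to these. The results concern orders rather than leading constants. We do not claim that Theorem 5 is sharp within the class of linear hybrids.

## Appendix

Throughout, $n$ is sufficiently large, and the faces of cubes are ignored as null sets. Define
$$
\mathrm{loss}(T)=\int_{I\cap\{T\ne T^*\}}|\eta|\,dx,\qquad D=\{x\in I:T^\dagger(x)\ne T^*(x)\},\qquad G(\lambda)=\int_D\min(|\eta|,\lambda)\,dx .
$$
Then $REGRET_{\mathcal R}(T)\le2b\,\mathbb E\,\mathrm{loss}(T)$ and $\mathrm{loss}(T^\dagger)=G(\infty)$.

### A.1 Preliminary lemmas

**Lemma 6** *Under (C2) and (C3), for every cube $Q\subset I$ of side $h$ and every $t>0$,*
$$
\mathrm{vol}\{x\in Q:|\eta(x)|\le t\}\le Cth^{d-1}.
$$
*In particular, $\int_{I\cap\{|\eta|\le t\}}|\eta|\,dx\le Ct^2$.*

*Proof.* The claim is trivial for $t>\kappa$, so let $t\le\kappa$. By (C2), $\nabla q$ has a modulus of continuity depending only on $(d,\beta,L)$. By (C3), there is therefore a constant $h_0>0$ with the following property. On any cube of side at most $h_0$ that meets $\{|\eta|\le\kappa\}$, some partial derivative of $q$ has constant sign and modulus at least $\kappa/(2\sqrt d)$.

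Within such a cube, each line in that coordinate direction meets $\{|\eta|\le t\}$ in length at most $4\sqrt d\,t/\kappa$. Fubini's theorem gives the claim for $h\le h_0$. A larger cube is a union of boundedly many such cubes. ∎

The next lemma converts an $L^p$ error into a bound on the errors of $T^\dagger$.

**Lemma 7** *Assume (C1)–(C4), and let $\lambda\in(0,\infty]$. If $p<2-1/\beta$, then*
$$
\mathbb E\,G(\lambda)\le Cm^{-2\beta/d}+C\Delta^p\min\{\lambda^{1/\beta},\Delta^{p/(\beta p+d)}\}^\nu .
$$
*If $p\ge2-1/\beta$, then $\mathbb E\,G(\lambda)\le Cm^{-2\beta/d}+C\phi_n(\Delta)$.*

*Proof.* Put $\xi_j=|q^\dagger(\boldsymbol Z_j)-q(\boldsymbol Z_j)|$. Call a dyadic cube $Q$ of side $h$ *sound* if, in each tile, strictly more than half of the points have $\xi_j\le h^\beta$.

Let $Q$ be sound. Then $P_Q^0$ is admissible, so $P_Q$ exists. Two strict majorities intersect, so every tile contains a point at which $|P_Q-P_Q^0|\le4L_1h^\beta$. By (1), $\sup_Q|P_Q-P_Q^0|\le8L_1h^\beta$. Hence
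$$
\sup_Q|P_Q-q|\le9L_1h^\beta. \tag{A1}
$$

For $x\in I$, let $i\ge1$ be the first level at which $Q_i(x)$ is unsound. We have $|\hat s_0-q|\le9L_1$. By (A1), the choice of $L_2$ and induction, no clipping occurs at $x$ before level $i$. Therefore
$$
|\hat s(x)-q(x)|\le9L_12^{-(i-1)\beta}+L_2\sum_{i'\ge i}2^{-i'\beta}\le C_12^{-i\beta}.
$$
Let $\mathcal U$ be the family of maximal cubes among the unsound dyadic cubes of side at most $1/2$. Its members are disjoint. Write $h_Q$ for the side of $Q$. Since $|\eta|\le|\hat s-q|$ on $D$,
$$
D\subset\bigcup_{Q\in\mathcal U}\{x\in Q:|\eta(x)|\le C_1h_Q^\beta\}. \tag{A2}
$$

*Cubes with few points.* Call $Q$ *thin* if one of its tiles contains fewer than $\max\{4,\,mh_Q^d/(2bM^d)\}$ of the $\boldsymbol Z_j$. By (C1) and Chernoff's inequality, this has probability at most $C\exp(-cmh_Q^d)$; the bound is trivial when $mh_Q^d$ is below a constant. By (A2) and Lemma 6, the expected contribution of the thin members of $\mathcal U$ to $G(\lambda)$ is at most
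$$
C\sum_{i\ge1}2^{-2i\beta}\exp(-cm2^{-id})\le Cm^{-2\beta/d}.
$$

*The other cubes.* Let $\mathcal U'$ consist of the members of $\mathcal U$ that are not thin, and let $G'$ be their contribution to $G(\lambda)$. Each $Q\in\mathcal U'$ has a tile with $N_Q\ge\max(4,cmh_Q^d)$ points, at least half of which satisfy $\xi_j>h_Q^\beta$.

If $\Delta=0$, then $\mathcal U'$ is almost surely empty. If $p=\infty$, then almost surely $h_Q^\beta<\Delta$ for all $Q\in\mathcal U'$, so (A2) and Lemma 6 give $G'\le C\Delta^2$. Assume now that $p<\infty$ and $\Delta>0$, and put
$$
S=m^{-1}\Big(\sum_j\xi_j^p-\max_j\xi_j^p\Big).
$$
Removing the largest term gives control of the second moment. Indeed $m^2S^2\le\sum_{j}\xi_j^p\sum_{j'\ne j}\xi_{j'}^p$, so independence yields
$$
\mathbb E S^2\le\Delta^{2p}. \tag{A3}
$$
After this removal, each $Q\in\mathcal U'$ retains at least $N_Q/2-1\ge N_Q/4$ points with $\xi_j>h_Q^\beta$. The cubes are disjoint, so
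$$
\sum_{Q\in\mathcal U'}h_Q^{\beta p+d}\le CS. \tag{A4}
$$
By (A2) and Lemma 6,
$$
G'\le C\sum_{Q\in\mathcal U'}h_Q^{\beta+d-1}\min(h_Q^\beta,\lambda)
=C\sum_{Q\in\mathcal U'}h_Q^{\beta p+d}\,h_Q^{\nu-\beta}\min(h_Q,\lambda^{1/\beta})^\beta. \tag{A5}
$$

Suppose that $\nu>0$. Since $\nu<\beta$, the product of the last two factors in (A5) is at most $\min(h_Q,\lambda^{1/\beta})^\nu$. Also, (A4) gives $h_Q\le CS^{1/(\beta p+d)}$. Hence
$$
G'\le C\min\{S\lambda^{\nu/\beta},\ S^{1+\nu/(\beta p+d)}\},
$$
where the first entry is omitted if $\lambda=\infty$. Both powers of $S$ are less than 2, so (A3) and Jensen's inequality prove the first assertion.

Suppose that $\nu\le0$, and put $g=\Delta^{p/(\beta p+1)}$. By (A2) and Lemma 6, the cubes with $h_Q\le g$ contribute at most $Cg^{2\beta}$ to $G'$. By (A4) and (A5), the others contribute at most $CSg^\nu$. The latter has expectation at most $C\Delta^pg^\nu=Cg^{2\beta}$, and $g^{2\beta}=\phi_n(\Delta)$. ∎

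We turn to the labelled set. Define
$$
E_k=\{x\in I:|\hat p_k(x)-q(x)|>\tfrac12\max(\lambda_k,|\eta(x)|)\},\qquad W_k=\int_{E_k}\max(\lambda_k,|\eta|)\,dx .
$$

**Lemma 8** *Assume (C1)–(C3), and let $K\ge K_0(d,\beta,L,b,\kappa,A)$. Then $\mathbb EW_1\le C\lambda_1^2$. If $d\ge2$, then with probability at least $1-Cn^{-A}$,*
$$
W_k\le\tfrac12\lambda_k^2e^{-k}\quad\text{for all }k\le k_n. \tag{A6}
$$

*Proof.* We have $\frac12(k/n)^{1/(2\beta+d)}\le h_k\le(k/n)^{1/(2\beta+d)}$. By Chernoff's inequality, with probability at least $1-\exp(-n^c)$, every tile of every cell at every level $k\le k_n$ contains between $nh_k^d/(2bM^d)$ and $2bnh_k^d/M^d$ labelled points. Condition on locations with this property.

By (1), every polynomial $P$ then satisfies $\sum_{\boldsymbol X_i\in Q}P(\boldsymbol X_i)^2\ge cnh_k^d\sup_Q|P|^2$ on each cell $Q$. Put $e_Q=\sup_Q|\hat p_k-q|$. Let $\zeta_Q$ be the orthogonal projection of the vector $(\mathbf 1\{Y_i=1\}-q(\boldsymbol X_i))_{\boldsymbol X_i\in Q}$ onto the space of evaluations of polynomials. Taking $P=\hat p_k-P_Q^0$ gives
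$$
e_Q\le Ch_k^\beta+C(nh_k^d)^{-1/2}\|\zeta_Q\|\le CK^{-1}\lambda_k(1+k^{-1/2}\|\zeta_Q\|),
$$
where $C$ does not depend on $K$.

Apply Hoeffding's inequality to the boundedly many coordinates of $\zeta_Q$ in an orthonormal basis. For any prescribed $H>0$, a sufficiently large $K$ then ensures that
$$
\mathbb P(e_Q>t\lambda_k)\le e^{-Hkt^2}\quad\text{for all }t\ge1/2. \tag{A7}
$$
For fixed $k$, the $e_Q$ are conditionally independent.

Since $\beta>1$, we have $h_k/\lambda_k\ge n^c$. By (A7), with probability at least $1-\exp(-n^c)$, we have $e_Q\le h_k$ for all cells at all levels. Put $J_k=h_k^{1-d}$ and
$$
U_Q=(e_Q/\lambda_k)^2\,\mathbf 1\{e_Q>\lambda_k/2\}.
$$
Let $\mathcal Q_k$ be the non-random set of cells that meet $\{|\eta|\le2h_k\}$. These cells lie in $\{|\eta|\le Ch_k\}$. At each point of $E_k\cap Q$ we have $\max(\lambda_k,|\eta|)<2e_Q$. On the event just described, Lemma 6 therefore gives
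$$
\#\mathcal Q_k\le C_2J_k,\qquad W_k\le C_2\lambda_k^2J_k^{-1}\sum_{Q\in\mathcal Q_k}U_Q, \tag{A8}
$$
where $C_2$ does not depend on $K$ or $H$.

By (A7), $\mathbb P(U_Q>u)\le\exp\{-Hk\max(u,1/4)\}$ for $u\ge0$. Integration gives
$$
\mathbb E\exp(HkU_Q/2)\le1+2e^{-Hk/8}.
$$
In particular $\mathbb EU_Q\le C$. Since $W_1\le1$ on the exceptional events, (A8) proves the first assertion.

Now let $d\ge2$ and $H\ge\max(8,16C_2^2)$. Every nonzero $U_Q$ exceeds $1/4$. So if (A8) holds and (A6) fails at level $k$, then
$$
\sum_{Q\in\mathcal Q_k}U_Q\ge v:=\max\{J_ke^{-k}/(2C_2),\ 1/4\}.
$$
By Markov's inequality, this has probability at most
$$
\exp(-Hkv/2+2C_2J_ke^{-k})\le\exp(-Hkv/2+4C_2^2v)\le\exp(-Hkv/4).
$$

Because $d\ge2$, we have $J_k\ge n^{1/(4\beta+2d)}$. If $k\ge\frac12\log J_k$, then $kv\ge\frac18\log J_k$. Otherwise $kv\ge J_k^{1/2}/(2C_2)\ge\frac18\log J_k$. The probability is thus at most $J_k^{-H/32}$, which is at most $n^{-A-1}$ for a sufficiently large constant $H$. A union bound over $k\le k_n$ completes the proof. ∎

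We also need two deterministic facts. Let $x\notin E_k$. If $|\hat p_k(x)-1/2|>\lambda_k$, then $|\eta(x)|>\lambda_k/2$. If $|\eta(x)|>2\lambda_k$, then $|\hat p_k(x)-1/2|>\lambda_k$. In both cases $\hat p_k(x)-1/2$ and $\eta(x)$ have the same sign. Hence
$$
O_k\subset E_k\cup\big(D\cap\{|\eta|>\lambda_k/2\}\big),\qquad D\cap\{|\eta|>2\lambda_k\}\subset O_k\cup E_k .
$$
The classifier $T_k$ errs exactly on $(D\setminus O_k)\cup(O_k\setminus D)$, and $\lambda_k\mathrm{vol}(E_k)\le W_k$. Consequently,
$$
\begin{aligned}
\mathrm{loss}(T_k)&\le W_k+\int_{D\cap\{|\eta|\le2\lambda_k\}}|\eta|\,dx\le W_k+\min\{2G(\lambda_k),\,C\lambda_k^2\},\\
\lambda_k\mathrm{vol}(O_k)&\le W_k+2G(\lambda_k),\\
\mathrm{vol}\big(D\cap\{|\eta|>2\lambda_k\}\big)&\le\mathrm{vol}(O_k)+W_k/\lambda_k .
\end{aligned} \tag{A9}
$$

### A.2 Proof of Theorem 1

*Upper bound.* By (A9) and Lemma 8, $T_1$ has regret at most $Cr_n^{2\beta}$. It remains to attain the order $m^{-2\beta/d}+\phi_n(\Delta)$ when $\phi_n(\Delta)<r_n^{2\beta}$.

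By Lemma 7 with $\lambda=\infty$, the classifier $T^\dagger$ does so unless $\nu>0$ and $\Delta^{p/(\beta p+d)}>(\Lambda/n)^{1/(2\beta+d)}$. In that case both of these quantities are at least $r_n$, so
$$
\phi_n(\Delta)\ge r_n^{\beta p+d+\nu}=r_n^{2\beta+d-1}\ge n^{-1}.
$$
Together with $\phi_n(\Delta)<r_n^{2\beta}$, this forces $d\ge2$. Theorem 3 with $A=1$ then gives the required bound. Its proof does not use Theorem 1.

*A two-point inequality.* In all the lower bounds $f_\pi$ is uniform on $I$, and $q$ is some $q_\theta$ plus a signed sum of the $\psi_Q$ over disjoint cubes of side $h\le1/2$. By the choice of $c_1$, conditions (C1)–(C3) hold and $1/4\le q\le3/4$ on $I$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the data under two such functions $q$ and $q+\psi_Q$, with the same law for $\mathcal L_U$. The likelihood ratio has second moment under $\mathbb P$ equal to
$$
\Big(1+\int\frac{\psi_Q^2}{q(1-q)}\,dx\Big)^n\le\exp(6na^2h^d)\le\Gamma:=\exp(nh^{2\beta+d}).
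$$
By the Cauchy–Schwarz inequality, $\mathbb P'(E)^2\le\Gamma\,\mathbb P(E)$ for every event $E$. Thus either $\mathbb P(E)\ge1/(4\Gamma)$ or $\mathbb P'(E^c)\ge1/2$. For every $\alpha>0$ it follows that
$$
\mathbb P(E)+\alpha\,\mathbb P'(E^c)\ge\min\{1/(4\Gamma),\ \alpha/2\}. \tag{A10}
$$

*The term $\phi_n(\Delta)$.* We use a sparse prior of the kind familiar from estimation over $\ell_p$ balls (Donoho and Johnstone, 1994), placed along the boundary. Let $\Delta>0$, $p<\infty$, $q^\dagger=q_{1/2}$ and $h\le\min\{1/2,\Delta^{p/(\beta p+d)}\}$.

Choose $N=\lfloor1/(2h)\rfloor^{d-1}$ disjoint cubes of side $h$ in $[1/4,3/4]^d$, centred on the hyperplane $x_1=1/2$. Put
$$
J=\min\{N,\lfloor\Delta^ph^{-\beta p-d}\rfloor\}\ge1,\qquad B=\lfloor N/J\rfloor,
$$
so that $JB\ge N/2$. Form $J$ disjoint blocks of $B$ cubes. Start from $q=q_{1/2}$ and treat the blocks independently. With probability $1/2$ leave a block unchanged; otherwise add $\psi_Q$ for a uniformly chosen cube $Q$ of that block. Every resulting $q$ satisfies (C4), since $Ja^ph^d\le\Delta^p$.

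Fix a classifier $T$, a cube $Q$ in one of the blocks and a point $x\in F_Q$. Condition on the choices in the other blocks. By (5), the probability of error at $x$, averaged over the prior, is at least
$$
\tfrac12\mathbb P\{T(x)=1\}+\tfrac1{2B}\mathbb P'\{T(x)=2\}\ge\tfrac18\min(\Gamma^{-1},B^{-1}),
$$
where we used (A10). In both cases $|\eta(x)|\ge a/4$. Integrating over the $JB$ sets $F_Q$ gives
$$
\mathscr R(T;p,\Delta)\ge ch^{2\beta+d-1}\min(N/\Gamma,J)\ge c\min\big\{h^{2\beta}\exp(-nh^{2\beta+d}),\ \Delta^ph^\nu\big\}. \tag{A11}
$$

Suppose first that $\nu\le0$ or $\Delta^p\ge r_n^{\beta p+1}$. Take $h=\frac12\min\{r_n,\Delta^{p/(\beta p+1)}\}$. Then $h^{\beta p+d}\le h^{\beta p+1}\le\Delta^p$, so $h$ is permitted and $\Delta^ph^\nu\ge h^{2\beta}$. Hence (A11) is at least $ch^{2\beta}\ge c\min\{r_n^{2\beta},\phi_n(\Delta)\}$. For $p=\infty$ the same argument applies with $J=N$, $B=1$ and $h=\frac12\min\{r_n,\Delta^{1/\beta}\}$.

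Suppose next that $\nu>0$ and $\Delta^p<r_n^{\beta p+1}$. Take
$$
h=\tfrac12\min\{(\Lambda/n)^{1/(2\beta+d)},\ \Delta^{p/(\beta p+d)}\},
$$
so that $\Delta^ph^\nu=2^{-\nu}\phi_n(\Delta)$. By (A11), it suffices to show that
$$
h^{\beta p+1}\exp(-nh^{2\beta+d})\ge c\Delta^p .
$$
If $2h\ge r_n$, this follows from $\exp(-nh^{2\beta+d})\ge e^{-\Lambda}\ge\Delta^pr_n^{-\beta p-1}/(e+1)$. If $2h<r_n$, then $2h=\Delta^{p/(\beta p+d)}$ because $\Lambda\ge1$. The left side is then at least $e^{-1}h^{\beta p+d}=c\Delta^p$.

*The term $m^{-2\beta/d}$.* Take $h=\frac12\min(r_n,m^{-1/d})$ and choose $N$ cubes as above. Add each $\psi_Q$ to $q_{1/2}$ independently with probability $1/2$, and let $q^\dagger=q$.

With probability at least $1-mh^d\ge1/2$, a given cube $Q$ contains no $\boldsymbol Z_j$. Given such locations and the choices in the other cubes, $\mathcal L_U$ does not depend on whether $\psi_Q$ was added. Thus (A10) applies conditionally, with $\alpha=1$ and $\Gamma\le e$. Integrating over the sets $F_Q$ gives
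$$
\mathscr R(T;p,\Delta)\ge cNa^2h^{d-1}\ge c\min(r_n^{2\beta},m^{-2\beta/d}).
$$
The two lower bounds together prove the theorem, since $\min(u,v+w)\le\min(u,v)+\min(u,w)$ for $u,v,w\ge0$. ∎

### A.3 Proof of Corollary 2

Here $\nu=3$. In case (i), both entries of the minimum in (6) are at least $r_n$, so $\phi_n(\Delta)\ge r_n^8$. In case (ii), $\Lambda\le C\log n$, so the first entry is at most a constant times the second.

In case (iii) the claim is trivial if $\Delta=0$. Otherwise, for $d\ge2$ we have $\Lambda\ge c\log n$, so the second entry is at most a constant times the first. For $d=1$ the second entry is at most $r_n$, and hence at most the first. Apply Theorem 1. ∎

### A.4 Proof of Theorem 3

We first show that (A6) implies the oracle inequality
$$
\mathrm{loss}(\mathscr T)\le C\min\Big[\lambda_1^2,\ \min_{k\le k_n}\{G(\lambda_k)+\lambda_k^2e^{-k}\}\Big]. \tag{A12}
$$

Let $k>\hat k$. Then (3) holds at $\hat k$. By (A6) and the second line of (A9), $\lambda_{\hat k}^2e^{-\hat k}\le4G(\lambda_{\hat k})$. The first line of (A9) now gives
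$$
\mathrm{loss}(\mathscr T)\le4G(\lambda_{\hat k})\le4G(\lambda_k).
$$

Let $k\le\hat k$. For $k\le j<\hat k$, criterion (3) fails at $j$. By (A6) and the third line of (A9),
$$
\mathrm{vol}\big(D\cap\{|\eta|>2\lambda_j\}\big)\le\tfrac32\lambda_je^{-j}.
$$
Split the integral in the first line of (A9) at the levels $2\lambda_k,\dots,2\lambda_{\hat k}$. This yields
$$
\mathrm{loss}(\mathscr T)\le\tfrac12\lambda_{\hat k}^2e^{-\hat k}+3\sum_{j=k}^{\hat k-1}\lambda_{j+1}\lambda_je^{-j}+\int_{D\cap\{|\eta|\le2\lambda_k\}}|\eta|\,dx .
$$
For $j\ge k$ we have $\lambda_j/\lambda_k\le(1+j-k)^{1/2}$, so the first two terms total at most $C\lambda_k^2e^{-k}$. The last term is at most $\min\{2G(\lambda_k),C\lambda_k^2\}$. Since the value $k=1$ always falls under this case, (A12) follows.

The loss is bounded, so Lemma 8 and (A12) give, for every non-random $k\le k_n$,
$$
REGRET_{\mathcal R}(\mathscr T)\le C\min\{r_n^{2\beta},\ \mathbb EG(\lambda_k)+\lambda_k^2e^{-k}\}+Cn^{-A}.
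$$

Suppose that $\Delta=0$, that $p\ge2-1/\beta$, or that the second entry attains the minimum in (6). Take $k=k_n$. Then $\lambda_k^2e^{-k}\le n^{-A}$, and Lemma 7 gives $\mathbb EG(\lambda_k)\le C\{m^{-2\beta/d}+\phi_n(\Delta)\}$.

Otherwise $\phi_n(\Delta)=\Delta^p(\Lambda/n)^{\nu/(2\beta+d)}$. Take $k=\min(\lceil2\Lambda\rceil,k_n)$. Since $k\le3\Lambda$, Lemma 7 gives the same bound for $\mathbb EG(\lambda_k)$. If $k=k_n$, then again $\lambda_k^2e^{-k}\le n^{-A}$. If not, then
$$
\lambda_k^2e^{-k}\le K^2r_n^{2\beta}ke^{-k}\le K^2r_n^{2\beta}e^{-\Lambda}\le K^2\Delta^pr_n^\nu\le K^2\phi_n(\Delta).
$$
This proves the theorem. ∎

### A.5 Proof of Theorem 4

We use a constrained risk argument of the type introduced by Brown and Low (1996). Suppose that such a family exists. Choose $m=m_n$ so large that $m^{-2\beta/d}\le e^{-n}$.

Let $Q$ be the cube of side $h=(t/n)^{1/(2\beta+d)}$ centred at the centre of $I$, where $1\le t=O(\log n)$. Take $q^\dagger=q_{1/2}$. Let $R_0$ and $R_1$ be the regrets under $q=q_{1/2}$ and $q=q_{1/2}+\psi_Q$, respectively. The assumed bound with $\Delta=0$ gives $R_0\le C(e^{-n}+\varepsilon_n)$.

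Apply (A10) with $\Gamma=e^t$ and $\alpha=e^{-t}$, and integrate over $F_Q$. This gives
$$
e^tR_0+R_1\ge c\,h^{2\beta+d-1}, \tag{A13}
$$
where $c$ does not depend on $t$.

In case (i), keep $t$ fixed. We have $R_1\le C(r_n^{2\beta}+\varepsilon_n)$. Dividing (A13) by $r_n^{2\beta}$ and letting $n\to\infty$ gives $c\,t^{2\beta/(2\beta+1)}\le C$. This is false for large $t$.

In case (ii), take $t=A\log n$ and $\Delta^p=h^{\beta p+d}$. The second triple belongs to $\mathcal P(p,\Delta)$. Since $h\ge r_n$, we have $\Lambda\le2\log n$ and $\Delta^ph^\nu=h^{2\beta+d-1}\ge n^{-1}$. Hence
$$
\phi_n(\Delta)\le(2/A)^{\nu/(2\beta+d)}h^{2\beta+d-1},
$$
while $e^tR_0$, $e^{-n}$ and $\varepsilon_n$ are all $o(n^{-1})$. Dividing (A13) by $h^{2\beta+d-1}$ and letting $n\to\infty$ gives $c\le C(2/A)^{\nu/(2\beta+d)}$. This is false for large $A$. ∎

### A.6 Proof of Theorem 5

Put $h=\min\{(n\Delta^p)^{-1/(\nu+d)},\Delta^{p/(\beta p+d)}\}$. The assumptions imply that
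$$
r_n\le h\le1/2,\qquad \Delta^ph^\nu\le(nh^d)^{-1}\le h^{2\beta}. \tag{A14}
$$
Define $N,J,B$ as in Appendix A.2. Place a grid of $\lfloor1/(2h)\rfloor^d$ cubes of side $h$ in $[1/4,3/4]^d$. The grid consists of layers perpendicular to the first axis, each with $N$ cubes. In each layer form $J$ disjoint blocks of $B$ cubes. Let $\mathcal H$ be the union, over the cubes $Q$ in these blocks, of the sets $\{x:\|x-x_Q\|_\infty\le h/4\}$. Then $\mathrm{vol}(\mathcal H)\ge c$.

We use two priors. Under both, $\theta$ is uniform on $[1/4,3/4]$ and $q^\dagger=q_\theta$. Under the first, $q=q_\theta$. Under the second, consider the layer met by the hyperplane $x_1=\theta$, if there is one. Choose one cube uniformly from each of its blocks, and add $\pm\psi_Q$ to $q_\theta$ for these cubes, with independent fair signs. Both priors are supported on $\mathcal P(p,\Delta)$.

The locations have the same law under every triple in these supports. Since $h\ge r_n$, Chernoff's inequality shows that, with probability at least $1/2$, every grid cube contains at most $2nh^d$ labelled points. Condition on all the locations, with this property, and fix $x\in\mathcal H$. Let $Q$ be the cube containing $x$, and put
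$$
\tau=c_3(nh^d)^{-1/2},
$$
where $c_3\le c_1/4$ is a small constant chosen below. By (A14), $\tau\le a/4$. We claim that, under at least one of the priors,
$$
\mathbb E\big[|\eta(x)|\mathbf 1\{T(x)\ne T^*(x)\}\big]\ge c\min(\tau^2,a^2/B). \tag{A15}
$$

Put $t=(x_1-\theta)/4$. For $|t|\le a$ we have $|x_1-\theta|\le h/8$, so the hyperplane meets the layer of $Q$. The density of $t$ on $[-a,a]$ is 8. Let $\Phi$ be the left side of (7), and let $\sigma^2=\sum_{i=1}^nw_i(x)^2$. Under the first prior, $\eta(x)=t$ and the conditional mean $\mu(t)$ of $\Phi$ is affine in $t$.

Given $t$, the variable $\zeta=\Phi-\mu(t)$ is a sum of independent centred terms, with $\mathbb E\zeta^2\ge3\sigma^2/16$ and $\mathbb E\zeta^4\le3\sigma^4$. Hölder's inequality gives $\mathbb E\zeta_+=\mathbb E\zeta_-\ge c\sigma$. By the Paley–Zygmund inequality, there is an absolute constant $c_2\in(0,1)$ such that
$$
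\mathbb P(\zeta\ge c_2\sigma)\ge c_2,\qquad \mathbb P(\zeta\le-c_2\sigma)\ge c_2. \tag{A16}
$$
These bounds hold trivially if $\sigma=0$.

Suppose that, under the first prior, the conditional error probability at $x$ is at least $c_2$ for all $t\in[\tau/2,\tau]$, or for all $t\in[-\tau,-\tau/2]$. Then the left side of (A15) is at least $c\tau^2$, as required.

Otherwise the error probability is less than $c_2$ at some $t_+\in[\tau/2,\tau]$ and at some $t_-\in[-\tau,-\tau/2]$. By (A16), $\mu(t_+)>c_2\sigma$ and $\mu(t_-)\le-c_2\sigma$. The slope of $\mu$ thus exceeds $c_2\sigma/\tau$, and
$$
\mu(t)<-c_2\sigma a/(4\tau)\quad\text{for }t\in[-3a/4,-a/2]. \tag{A17}
$$

Now use the second prior, and write $q=q_\theta+\sum_{Q'}\omega_{Q'}\psi_{Q'}$ with $\omega_{Q'}\in\{-1,0,1\}$. Condition on a value of $t$ in (A17) and on the event $\omega_Q=1$, which has probability $1/(2B)$. Then $\eta(x)=t+a\ge a/4$, so $T$ errs at $x$ unless $\Phi>0$.

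The pseudo-labels are the same as under the first prior. The signs in the other blocks remain independent and centred, so $\mathbb E(\omega_{Q'}\omega_{Q''})=0$ for $Q'\ne Q''$. By the Cauchy–Schwarz inequality within each cube,
$$
\mathbb E\{\Phi-\mu(t)\}^2\le\frac{\sigma^2}4+\sum_{Q'}\Big\{\sum_{i=1}^nw_i(x)\psi_{Q'}(\boldsymbol X_i)\Big\}^2\le\frac{\sigma^2}4+2nh^da^2\sigma^2\le Cnh^da^2\sigma^2.
$$
The last step uses $nh^da^2\ge c_1^2$, and $C$ does not depend on $c_3$.

If $\sigma>0$, then (A17) and Markov's inequality give $\mathbb P(\Phi>0)\le16Cc_3^2/c_2^2$. We choose $c_3$ so that this is at most $1/2$. If $\sigma=0$, then $\Phi=\mu(t)<0$. Integrating over $t\in[-3a/4,-a/2]$ shows that the left side of (A15) is at least $ca^2/B$. This proves the claim.

Finally, $a^2/B\ge a^2J/N\ge c\min(h^{2\beta},\Delta^ph^\nu)$. By (A14), the right side of (A15) is therefore at least $c\Delta^ph^\nu$. Add the expectations under the two priors, integrate over $x\in\mathcal H$, and average over the locations. This gives $2\,\mathscr R(T;p,\Delta)\ge c\Delta^ph^\nu$, which proves the theorem. ∎
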